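# Limits on Expressing Predictive Complexity through Kolmogorov Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The known inequalities between square-loss predictive complexity and Kolmogorov complexity of a binary sequence of length $n$ leave a gap of a factor $\log n$. We ask whether the gap can be closed by using the complexities of other objects. A *formula* is any total computable rule that combines the unconditional complexities of finitely many strings, of any lengths, computed from the given sequence.

We prove that every formula in Kolmogorov complexities has worst-case error $n^{1-o(1)}$ as an estimate of square-loss complexity, if its arguments may be perturbed by $O(\log n)$. For a suitable optimal machine the same bound holds with exact arguments, for infinitely many $n$. For Lipschitz formulas the error is linear, with exact arguments and for every optimal machine.

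Among non-trivial computable mixable binary loss functions that allow perfect prediction, only the logarithmic ones have a predictive complexity that is expressible through Kolmogorov complexity with logarithmic accuracy. Conversely, Kolmogorov complexity is expressible through each of these predictive complexities, and all of them are expressible through square-loss complexity.

## 1 Introduction

Suppose that the bits of a sequence $x$ are revealed one at a time, and that before each bit we must name a number $p\in[0,1]$. When the bit $\sigma$ arrives we pay $\lambda(\sigma,p)$. Predictive complexity $KG(x)$, introduced by Vovk and Watkins [13], is an optimal semicomputable lower bound on the total payment of any algorithm. For the logarithmic loss it equals Kolmogorov complexity $K(x)$ up to $O(\log n)$, where $n$ is the length of $x$. For other losses, such as the square loss $(\sigma-p)^2$, one would like to know whether it is a new quantity.

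Kalnishkan [5] described the linear inequalities between two predictive complexities. Vyugin and V'yugin [14] turned to non-linear ones. They showed that for the square loss and similar losses the worst-case ratio $K(x)/KG(x)$ has order $\log n$. The number of easily predictable sequences was studied further in [7], and by [6] predictive complexity determines the loss function up to a natural equivalence.

These results show that $KG(x)$ is not determined by the single number $K(x)$. They leave room for formulas that also use the complexities of subwords, of sequences close to $x$, of finite sets containing $x$, or of prediction strategies, as in the complexity approximation principle [12]. In this paper we bound the accuracy of all such formulas at once.

For the square loss, no formula that tolerates logarithmic errors in its arguments achieves accuracy $n^{1-\epsilon}$ (Theorem 2). The factor $\log n$ of [14] cannot be reduced below the order $\log n/\log\log n$ by any such formula (Theorem 4). On the other hand, there are formulas for $K$ in terms of $KG$. In the resulting order, Kolmogorov complexity is the least informative of the predictive complexities we consider, and square-loss complexity is among the most informative (Theorem 1).

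The lower bounds use a finite game, in the manner of Muchnik and Positselsky [9] and of Allender, Friedman and Gasarch [1]. It is shown in [9] that, for some optimal prefix machine, some enumerable set is not truth-table reducible to the overgraph of $K$. We need to prove non-reducibility for one specific function, and even for its rough approximations.

The new step is to rewind a supposed winning strategy of the opponent at rare random moments, while a second copy of it is never rewound. Rare rewinding costs little a priori probability. For a non-logarithmic loss, however, the discarded branches can be made much harder to predict than the surviving one. To amplify this effect we iterate a small construction over blocks. Bauwens [3] used such an iteration to refute additivity of on-line complexity, and our Proposition 3 is a variant of Qiu's product argument for iterated norms [10, Theorem 3.5].

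Section 3 states the results. They are proved in Section 4 and in the Appendix.

## 2 Predictive complexity

We write $l(x)$ for the length of a binary sequence, $\Lambda$ for the empty sequence and $\#A$ for the cardinality of a set. Logarithms are binary and $H$ is the binary Shannon entropy. By $K$ we mean prefix complexity, whose standard properties are taken from [8].

A loss function $\lambda(\sigma,p)$ takes values in $[0,\infty]$, and $2^{-\lambda(\sigma,p)}$ is assumed to be a computable function of $p\in[0,1]$. *All loss functions in this paper satisfy the following conditions*, taken from [14].

- 1) There is $b>0$ such that $\max\{\lambda(0,p),\lambda(1,p)\}\ge b$ for all $p$.
- 2) $\lambda(0,0)=\lambda(1,1)=0$.
- 3) $\lambda$ is $\eta$-mixable for some $\eta>0$. That is, the non-negative pairs dominated by $(e^{-\eta\lambda(0,p)},e^{-\eta\lambda(1,p)})$ for some $p$ form a convex set.

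We say that $\lambda$ is of *bounded type* if, in addition,

- 4) $a=\lambda(1,0)<\infty$.

This covers the square loss and the whole class for which the inequalities of [14] are proved.

A *measure of predictive complexity* is an upper semicomputable function $L$ such that $L(\Lambda)=0$ and, for every $x$, some $p$ satisfies
$$L(x\sigma)\ge L(x)+\lambda(\sigma,p),\qquad \sigma=0,1. \tag{1}$$
By [13] there is such a measure that is least up to an additive constant. We denote it by $KG$ or $KG^\lambda$. Multiplying $\lambda$ by a positive rational does not affect our theorems, so in the proofs we assume $\eta=\ln2$.

For $0<p<1$ define the generalized entropy and its *distortion*:
$$H_\lambda(p)=\min_\gamma\,[p\lambda(1,\gamma)+(1-p)\lambda(0,\gamma)],\qquad 
\theta=\frac{\inf_p H_\lambda(p)/H(p)}{\sup_p H_\lambda(p)/H(p)}.$$
Conditions 1)–3) give $0<H_\lambda\le H$, so $0\le\theta\le1$. We call $\lambda$ *logarithmic* if $\theta=1$. For bounded type, $H_\lambda(p)\le ap$ and hence $\theta=0$.

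A *strategy* $S$ is any function, computable or not, that maps finite sequences to predictions. Its total loss on $x$ is $Loss_S(x)$. For $f:\{0,1\}^n\to[0,\infty)$ put
$$\|f\|=\min\{r\ge0:\ \text{some } S \text{ satisfies } f(x)\le r\,2^{-Loss_S(x)}\text{ for all }x\}.$$
For a set $A$ we write $\|A\|$ for $\|1_A\|$. Thus $\log\|A\|$ is the minimax loss on $A$. We also write $\langle\pi,f\rangle=\sum_x\pi(x)f(x)$.

**Proposition 1**

- *(i) $\|\cdot\|$ is computable, monotone, positively homogeneous and subadditive. Also $\max f\le\|f\|\le\sum_x f(x)$ and $\|\{0,1\}^n\|\ge2^{bn}$.*
- *(ii) For $f$ on $\{0,1\}^{m+n}$, $\|f\|$ equals the norm of the function $z\mapsto\|f(z\,\cdot)\|$ on $\{0,1\}^m$.*
- *(iii) Every $f$ has a norming vector, that is, a $\pi\ge0$ with $\langle\pi,f\rangle=\|f\|$ and $\langle\pi,g\rangle\le\|g\|$ for all $g\ge0$.*
- *(iv) On each length, $\|2^{-KG}\|\le1$. If a program of length $k\ge1$ enumerates from below a function $f$ with $\|f\|\le3$, then $KG(x)\le-\log f(x)+O(k)$.*
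- *(v) For bounded type, (iv) also holds for $x\mapsto KG(0^v1x)$, uniformly in the number $v$, with programs that receive $v$ as a free input.*

Let $\gamma_p$ attain the minimum in $H_\lambda(p)$. Let $L_p(x)$ be the loss of the constant prediction $\gamma_p$, and let $P_p$ be the Bernoulli measure. The next inequality is a known consequence of mixability (compare [7, 11]).

**Proposition 2** *For $0<p<1$ and all $g\ge0$ on $\{0,1\}^n$,*
$$\sum_xP_p(x)2^{L_p(x)}g(x)\le\|g\|. \tag{2}$$
*Consequently, if $p$ is rational and $T_m$ is the set of sequences of length $m$ with exactly $pm$ ones, then $\log\|T_m\|/\log\#T_m\to H_\lambda(p)/H(p)$ as $m\to\infty$ with $pm$ an integer.*

Both propositions are proved in Section 5.1.

## 3 Summary of results

A *formula* is an algorithm that, given $x$, outputs a finite set of strings $Q(x)$ and a program for a total rational-valued function of integer arguments $\kappa(u)$, $u\in Q(x)$. We denote its value by $F(x;\kappa)$. There is no restriction on the running time or on the number and lengths of the strings. In particular, every oracle algorithm with a computable time bound is a formula, even if it is adaptive.

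We say that $\kappa$ is *$\delta$-close* to a function $\Phi$ if $|\kappa(u)-\Phi(u)|\le\delta$ on $Q(x)$. A function $\Psi$ is *expressible through* $\Phi$ if some formula $F$ has the following property. For every $c$ there is $c'$ such that
$$|F(x;\kappa)-\Psi(x)|\le c'\log n$$
whenever $l(x)=n\ge2$ and $\kappa$ is $(c\log n)$-close to $\Phi$.

**Theorem 1** *Let $\lambda$ and $\lambda'$ satisfy 1)–3).*

- *(i) $K$ is expressible through $KG^\lambda$.*
- *(ii) $KG^\lambda$ is expressible through $K$ if and only if $\lambda$ is logarithmic.*
- *(iii) If $\lambda$ is of bounded type, then $KG^{\lambda'}$ is expressible through $KG^\lambda$.*

The negative part of (ii) holds with a large margin.

**Theorem 2** *Let $\theta<1$ and $\epsilon>0$. For every formula $F$ there is $c$ with the following property. For all integers $n\ge c$ and $1\le d\le n$ there are an $x$ of length $n$ and a $\kappa$ that is $(d+c\log n)$-close to $K$ such that*
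$$|F(x;\kappa)-KG(x)|\ \ge\ c^{-1}n\,(d/n)^{\theta+\epsilon}-c\log n .$$
*For bounded type the first term on the right can be replaced by $n\,2^{-c\sqrt{\log(2n/d)}}$.*

For the square loss and $d=1$, the error is at least $n2^{-O(\sqrt{\log n})}$.

For Lipschitz formulas no perturbation is needed, and conditional complexities can be allowed. A formula is *Lipschitz* if changing every argument by at most $\delta$ changes its value by at most $C\delta$, where $C$ does not depend on $x$.

**Corollary 1** *Let $\theta<1$. Let $F$ be a Lipschitz formula whose arguments are exact conditional complexities $K(u|v)$ with $l(v)\le2^{o(n)}$, for any fixed optimal machine. Then $\max_{l(x)=n}|F(x;K)-KG(x)|=\Omega(n)$.*

The bound on $l(v)$ cannot be relaxed to $2^{O(n)}$, by Proposition 9 below. For general formulas the perturbation can be removed by a choice of machine.

**Theorem 3** *Let $\theta<1$. There is an optimal prefix machine $U$ such that, for every formula $F$ and every $\tau<1-\theta$, infinitely many $x$ satisfy*
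$$|F(x;K_U)-KG(x)|\ge n^{\tau},\qquad n=l(x).$$
*For bounded type, $n^\tau$ can be replaced by $n2^{-c\sqrt{\log n}}$ with a constant $c$.*

This cannot hold for every machine. For some optimal machines the overgraph of $K_U$ is truth-table complete [9], and then a formula can decide the enumerable relation $KG(x)<k$.

For bounded type, the inequalities of [14] show that $K(x)$ alone separates the case $KG(x)=O(\log n)$ from the case $KG(x)\gg\log^2n$. No formula does much better.

**Theorem 4** *Let $\lambda$ be of bounded type. For every formula $F$ with values in $\{0,1\}$ there is $c$ with the following property. For all $n\ge c$ there are an $x$ of length $n$ and a $\kappa$ that is $(c\log n)$-close to $K$ such that either*
$$F(x;\kappa)=1\ \text{ and }\ KG(x)\le c\log n,$$
*or*
$$F(x;\kappa)=0\ \text{ and }\ KG(x)\ge\frac{\log^2n}{c\log\log n}.$$

We do not prove upper bounds matching Theorems 2 and 3. In particular, it remains open whether some non-Lipschitz formula approximates square-loss complexity within $o(n)$ under logarithmic perturbations.

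## 4 Non-linear formulas

### 4.1 Enumeration with backtracking

A *request* is a pair $(x,t)$ consisting of a sequence $x$ and a weight $t>0$. A *scheme of length $n$* is a randomized procedure, with finitely many possible runs, that pushes requests with $l(x)=n$ onto a stack and pops them. At every moment the requests on the stack must have distinct sequences, and the function $x\mapsto t$ they define (zero elsewhere) must have norm at most 1. Schemes need not be computable.

A scheme has *survival* $q$ if, given the run up to any push, the pushed request is never popped with conditional probability at least $q$. For a complete run, let $W(x)$ be the largest weight with which $x$ was ever pushed, or 0 if it was never pushed. The *gain* of the run is $\log\|W\|$.

**Proposition 3** *Suppose that a scheme of length $\ell$ has survival $q$, that its gain is always at least $g_0$, and that its gain is at least $g_1>g_0$ with probability at least $3/4$. Then for each $D\ge1$ there is a scheme of length $D\ell$ and survival $q^D$ whose gain is at least $D(g_0+g_1)/2$ with probability at least $1/2$. Its weights are products of $D$ weights of the given scheme.*

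*Proof.* We define powers of the scheme. The zeroth power pushes $(\Lambda,1)$. The $D$th power runs the given scheme with two changes.

- Instead of pushing $(z,t)$, it runs an independent copy of the $(D-1)$th power, replacing each request $(y,t')$ by $(zy,tt')$.
- Instead of popping $(z,t)$, it pops everything that this copy left on the stack.

The stack has norm at most 1 by Proposition 1(ii). Survival probabilities multiply by independence.

We construct by induction a random variable $Y_D$, not exceeding the gain, such that
$$Dg_0\le Y_D\le Dg_1,\qquad \mathbf E(Dg_1-Y_D)\le D(g_1-g_0)/4 .$$
Put $Y_0=0$. For the induction step, fix the outer run and its function $W$. Let $Y=g_1$ if its gain is at least $g_1$, and $Y=g_0$ otherwise. Take a norming vector $\pi$ for $W$. Then $\nu(z)=\pi(z)W(z)/\|W\|$ is a probability distribution.

For each $z$ with $W(z)>0$ choose a push of $(z,W(z))$, and let $Y^z$ be the variable $Y_{D-1}$ of the corresponding copy. By Proposition 1(ii) and Jensen's inequality, the gain of the whole run is at least
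$$\log\bigl\|z\mapsto W(z)2^{Y^z}\bigr\|\ \ge\ \log\|W\|+\log\sum_z\nu(z)2^{Y^z}\ \ge\ Y+\sum_z\nu(z)Y^z .$$
Let $Y_D$ be the last expression. The copies are independent of the outer run, so the required bounds hold. Markov's inequality for $Dg_1-Y_D$ finishes the proof. □

The basic scheme combines a large set that is easy to predict with a smaller set that is harder to predict.

**Proposition 4** *Let $A\subseteq\{0,1\}^{\ell_1}$ and $B\subseteq\{0,1\}^{\ell_2}$ satisfy $\#A\ge5$ and $\|B\|\ge4\|A\|$. Put $\rho=2/(\#A-1)$. There is a scheme of length $\ell_1+\ell_2$ and survival $1-\rho$ whose gain is always non-negative, and is at least $1/(2\#B)$ with probability at least $3/4$.*

*Proof.* Let $\pi$ be a norming vector for $1_B$, and choose $y_0\in B$ with $\pi(y_0)\ge\|B\|/\#B$. Write $A=\{z_1,\dots,z_M\}$ and put $t=1/(2\|A\|)$.

For $i=1,\dots,M-1$, push $(z_iy_0,t)$, and then with probability $\rho$ pop it and leave the loop. If this happens, put $z=z_i$. If it never happens, put $z=z_M$. Let $A'$ consist of the elements of $A$ preceding $z$, and let
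$$\phi(r)=\|t1_{A'}+r1_{\{z\}}\|.$$
This function is convex, with $\phi(0)\le1/2$ and $\phi(r)\ge r$. Hence $\phi(r)=1$ for some $r\in(0,1]$. Finish the run by pushing $(zy,s)$ for all $y\in B$, where $s=r/\|B\|$.

The final stack has norm $\phi(r)=1$, and all earlier stacks have norm at most 1. So the gain is non-negative. The survival is $1-\rho$.

A pop occurs with probability $1-(1-\rho)^{M-1}\ge1-e^{-2}>3/4$. In that case $W(z\,\cdot)\ge s1_B+(t-s)1_{\{y_0\}}$. Since $t\ge2/\|B\|$ and $s\le1/\|B\|$,
$$\|W(z\,\cdot)\|\ge\langle\pi,W(z\,\cdot)\rangle\ge r+1/\#B .$$
By convexity, the slope of $\phi$ to the right of $r$ is at least $(\phi(r)-\phi(0))/r\ge1/2$. Therefore $\|W\|\ge1+1/(2\#B)$. It remains to use $\log(1+u)\ge u$ for $0\le u\le1$. □

**Proposition 5** *Let $\theta<1$ and $\epsilon>0$. There is $c$ such that, for $n\ge c$ and $1\le d\le n$, some scheme of length $n$ and survival $2^{-d}$ has gain at least*
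$$E=c^{-1}n(d/n)^{\theta+\epsilon}$$
*with probability at least $1/2$. For bounded type one can take $E=n2^{-c\sqrt{\log(2n/d)}}$.*

*Proof.* Suppose that $A$ and $B$ are as in Proposition 4, with $\#A\ge5n/d$ and $\ell=\ell_1+\ell_2\le n$. Then $\rho\le d/(2n)\le1/2$. Apply Proposition 3 with $D=\lfloor n/\ell\rfloor$, and pad all sequences with zeros to length $n$, which does not change norms. The survival is at least $(1-\rho)^n\ge2^{-2\rho n}\ge2^{-d}$. With probability at least $1/2$ the gain is at least
$$\frac{n}{8\ell\,\#B}. \tag{3}$$

It remains to choose the sets. By Proposition 2 there are fixed sets $A_0$ and $B_0$, with $\#A_0>1$ and $\|B_0\|>1$, such that
$$\frac{\log\|A_0\|}{\log\#A_0}\cdot\frac{\log\#B_0}{\log\|B_0\|}\le\theta+\epsilon/2 .$$
Let $A$ be the least Cartesian power of $A_0$ with $\#A\ge5n/d$. Let $B$ be the least power of $B_0$ with $\|B\|\ge4\|A\|$. Norms multiply under Cartesian products by Proposition 1(ii). Hence $\#B=O((n/d)^{\theta+\epsilon/2})$ and $\ell=O(\log(2n/d))$, and (3) gives the first bound.

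For bounded type put $r=\lceil\sqrt{\log(5n/d)}\rceil$. Let $A$ consist of all concatenations of $r$ blocks, each of length $2^r$ and containing exactly one 1. Then $\#A=2^{r^2}$, and the constant prediction 0 gives $\|A\|\le2^{ar}$. Take $B=\{0,1\}^j$ with $j=\lceil(ar+2)/b\rceil$. Now $\ell\,\#B=2^{O(r)}$, and (3) gives the second bound. □

### 4.2 The game

The game has the following data:

- a length $n$;
- a finite set $Q$ and an initial table $\kappa_0:Q\to\mathbb N$;
- for each $x$ of length $n$, a rational-valued function $F_x$ of tables $\kappa\le\kappa_0$;
- a non-decreasing function $\psi:\{0,\dots,n\}\to\mathbb Q$;
- positive rationals $\omega$ and $R$.

Alice and Bob share a table $\kappa:Q\to\mathbb N$, initially $\kappa_0$. Its *mass* is $\sum_u2^{-\kappa(u)}$. Alice also has her own table $\alpha$, and Bob his own table $\beta$. Both map $\{0,1\}^n$ to $\{0,\dots,n\}$ and are initially equal to $n$.

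These two tables must remain *admissible*. For this purpose we fix a decidable class of tables $\alpha$ that contains all those with $\|2^{-\alpha}\|\le2$ and only those with $\|2^{-\alpha}\|\le3$.

In a move, a player lowers one or more entries of $\kappa$ or of the player's own table, and pays the resulting increase in mass. Bob may pay at most $\omega$ in total, and Alice at most $R\omega$. A position consists of the three tables and the two amounts paid. It is *good* if
$$\beta(x)\le F_x(\kappa)\le\psi(\alpha(x))\qquad\text{for all }x, \tag{4}$$
and *bad* otherwise. Alice moves at good positions and Bob at bad ones. A player who cannot move loses. The game is finite, so its winner and a winning strategy can be computed from the data.

For a weight $t$ put $i(t)=\min\{n,\lceil-\log t\rceil\}$. For a run of a scheme, let $W_\psi(x)$ be the maximum of $2^{-\psi(i(t))}$ over all pushed requests $(x,t)$, or 0 if there are none.

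**Proposition 6** *Suppose that some scheme of length $n$ and survival $q$ satisfies $\|W_\psi\|>3$ with probability at least $1/2$. If $R\ge1+4/q$, then Alice wins the game, whatever $Q$, $\kappa_0$, $F_x$ and $\omega$ are.*

*Proof.* Suppose that Bob wins, and fix a winning move for him at every bad position that is winning for him. To *let Bob reply* means to make these moves until the position is good. If a good position is winning for Bob, it remains winning after any legal move of Alice.

Let Bob reply from the initial position, and copy the resulting position onto two boards, I and II. We run the scheme and play for Alice on both boards. A move of Alice that would change nothing is skipped.

*When $(x,t)$ is pushed*, do the following.

1. Save the position on board I.
2. On board I, lower $\kappa$ to the table of board II, and replace $\alpha(x)$ by $\min\{\alpha(x),i(t)\}$. Let Bob reply.
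3. While the two tables $\kappa$ differ, lower the higher one to the lower one by a move of Alice, and let Bob reply on that board.

One of the two tables is always pointwise at most the other, and their entries are natural numbers. So step 3 is well defined and terminates.

*When a request is popped*, restore board I to the position saved at its push. Board II is never restored.

Let $c_j$ be the amount that Bob pays on board I while the $j$th push is processed. We abort the simulation as soon as these payments add up to more than $4\omega/q$. For pushes that are never processed, put $c_j=0$.

Until an abort, all of Alice's moves are legal. On board I, the function $2^{-\alpha}$ is at most $2^{-n}$ plus the function on the stack, so $\alpha$ is admissible. On board II, $\alpha$ never changes. The lower of the two tables $\kappa$ gains mass only through Bob's moves. Hence either table has gained at most $\omega+\sum_jc_j\le R\omega$ since the start, and this bounds Alice's payment on either board.

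Next we bound the probability of an abort. Let $I_j$ indicate that the $j$th request is never popped. The current position on board I includes Bob's payments for all requests now on the stack. At the end of the simulation, every processed request with $I_j=1$ is on the stack. Therefore $\sum_jc_jI_j\le\omega$.

The number $c_j$ is determined by the run up to the $j$th push. By the definition of survival,
$$q\,\mathbf E\sum_jc_j\le\mathbf E\sum_jc_jI_j\le\omega .$$
So an abort has probability at most $1/4$. Choose a run with no abort and with $\|W_\psi\|>3$.

After a push of $(x,t)$ has been processed, both positions are good and have the same table $\kappa$. By (4),
$$\beta_{\rm II}(x)\le F_x(\kappa)\le\psi(\alpha_{\rm I}(x))\le\psi(i(t)).$$
The table $\beta_{\rm II}$ never increases, so at the end $2^{-\beta_{\rm II}}\ge W_\psi$. This contradicts its admissibility. □

Fix computable non-increasing approximations $K^s\to K$ and $KG^s\to KG$, with integer and rational values respectively. The *actual Bob* moves by passing to $\min\{\kappa,K^s\}$ and $\min\{\beta,\lceil KG^s\rceil\}$ for increasing $s$. He waits as long as this changes nothing.

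His table is admissible, because $2^{-\beta}\le2^{-KG}+2^{-n}$. His payments for a string $u$ total at most $2^{-K(u)}$, so he pays at most 1 altogether.

**Proposition 7** *Let $\kappa_0=K^0$, $\omega=1$ and $R=1+2^{d+2}$. Suppose that Alice wins and that the data of the game are computed by a program of length $O(\log n)$. Then there are $x$ and $\kappa$, with $K-d-O(\log n)\le\kappa\le K$ on $Q$, such that one of the following holds:*

- *(a) $F_x(\kappa)<\min\{n,KG(x)+1\}$;*
- *(b) $F_x(\kappa)>\psi(i)$ for some $i$ with $KG(x)\le i+O(\log n)$.*

*Proof.* Play Alice's winning strategy against the actual Bob. The play stops at a bad position in which Bob waits forever. There $\kappa\le K$ and $\beta\le\min\{n,KG+1\}$.

The final tables $\kappa$ and $\alpha$ are enumerated from above by programs of length $O(\log n)$. The mass of $\kappa$ is at most $R+2$, so the coding theorem gives $K\le\kappa+d+O(\log n)$. Proposition 1(iv) gives $KG\le\alpha+O(\log n)$. A violation of (4) is therefore (a) or (b). □

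*Proof of Theorem 2.* Take $E$ from Proposition 5. We may assume $E\ge3$, since otherwise the claim is trivial for large $c$. Put
$$\Delta=\lfloor(E-3)/2\rfloor,\quad Q=\bigcup_{l(x)=n}Q(x),\quad F_x(\kappa)=F(x;\kappa)+\Delta,\quad\psi(i)=i+2\Delta. \tag{5}$$
Since $2^{-i(t)}\ge t/2$, we have $W_\psi\ge2^{-2\Delta-1}W$. A gain of at least $E$ thus gives $\|W_\psi\|\ge4$. By Proposition 6, Alice wins with $R=1+2^{d+2}$.

The game is specified by the integers $n$, $d$ and $\Delta\le n$, so Proposition 7 applies. Both alternatives give $|F(x;\kappa)-KG(x)|\ge\Delta-O(\log n)$. □

*Proof of Corollary 1.* Replace each argument $K(u|v)$ by $\kappa(u,v)-\kappa(v)$, where pairs are coded as strings. This gives a formula $F'$ in unconditional complexities. By symmetry of information,
$$K(u,v)-K(v)=K(u|v)+O(\log(l(v)+2))=K(u|v)+o(n).$$
Apply Theorem 2 to $F'$, with $\theta+\epsilon<1$ and $d=\lceil tn\rceil$ for a constant $t\in(0,1)$. If $C$ is the Lipschitz constant, the resulting $x$ satisfies
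$$|F(x;K)-KG(x)|\ge\bigl(c^{-1}t^{\theta+\epsilon}-2Ct\bigr)n-o(n).$$
The coefficient is positive for small $t$. □

Theorems 3 and 4 use the same game. Their proofs are in Sections 5.2 and 5.3.

### 4.3 Formulas in the opposite direction

We use linear hashing [4]. For $x$ of length $n$, let $G$ be a uniformly random $2n\times(n+1)$ matrix over the two-element field. Let $w(G,x)$ consist of the $N=2n(n+1)$ entries of $G$, followed by the product of $G$ with the vector $x1$.

**Proposition 8** *For $l(x)=n\ge2$,*
$$K(x)=\frac{\mathbf E\,KG(w(G,x))}{H_\lambda(1/2)}-N+O(\log n).$$
*For bounded type we also have, uniformly in the number $v$,*
$$K(x|v)=\frac{\mathbf E\,KG(0^v1\,w(G,x))}{H_\lambda(1/2)}-N+O(\log n).$$

The proof is in Section 5.4.

The next representation is an analogue of the description of stopping time complexity as a maximum over oracles [2, Theorem 6]. Consider vectors $\pi$ on $\{0,1\}^n$ whose entries are multiples of $2^{-n-1}$ in $[0,1]$. The dual norm $\max_S\langle\pi,2^{-Loss_S}\rangle$ is computable. We can therefore compute a set $\Pi_n$ of such vectors that contains all those of dual norm at most 1 and only those of dual norm at most 2.

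**Proposition 9** *Let $\eta=\ln2$. For $l(x)=n\ge2$,*
$$KG(x)=\max_{\pi\in\Pi_n,\ \pi(x)>0}\bigl[K(x|\pi)+\log\pi(x)\bigr]+O(\log n).$$

*Proof.* Denote the maximum by $J(x)$. It is defined because $1_{\{x\}}\in\Pi_n$. For $\pi\in\Pi_n$, the function $\pi2^{-KG}$ has sum at most 2 and is lower semicomputable given $\pi$. By the coding theorem, $J\le KG+O(1)$.

Conversely, $f=2^{-J}$ is lower semicomputable given $n$. For every $\pi\in\Pi_n$ we have $\langle\pi,f\rangle\le\sum_x2^{-K(x|\pi)}\le1$. Round a norming vector for $f$ down to multiples of $2^{-n-1}$. The result belongs to $\Pi_n$, and its product with $f$ is at least $\|f\|-\frac12\max f\ge\|f\|/2$. Hence $\|f\|\le2$, and Proposition 1(iv) gives $KG\le J+O(\log n)$. □

*Proof of Theorem 1.* Item (i) is the first formula of Proposition 8, since $H_\lambda(1/2)$ is computable and positive. For (iii), apply Proposition 9 to $\lambda'$, code each $\pi$ by a number $v$, and substitute the second formula of Proposition 8. Both resulting formulas are Lipschitz, so they tolerate logarithmic perturbations.

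If $\theta<1$, then (ii) follows from Theorem 2 with $d=1$. If $\theta=1$, then $H_\lambda=cH$ with $c=H_\lambda(1/2)$. The finite pairs of increments allowed by (1) form a closed, convex, upward closed set, which is determined by $H_\lambda$ (see [6]). This set is therefore $c$ times the corresponding set for the logarithmic loss. Hence $KG(x)=cK(x)+O(\log n)$. □

## 5 Appendix

### 5.1 Proofs of Propositions 1 and 2

*Proposition 1.* Apply mixability at each step with Bayesian weights, as in the aggregating algorithm. This shows that any convex combination of $2^{-Loss_S}$ and $2^{-Loss_{S'}}$ is dominated by some $2^{-Loss_{S''}}$, which gives subadditivity. By 2), every singleton has norm 1. By 1), every strategy loses at least $bn$ on some sequence. Computability follows by optimizing over the compact cube of strategies. The other claims of (i) are immediate.

Item (ii) holds because the continuation of a strategy can be chosen separately after each prefix. For (iii), apply the Hahn–Banach theorem to the norm $f\mapsto\|\,|f|\,\|$ and take absolute values of the coefficients of the resulting functional.

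Choosing at each node a prediction that satisfies (1) for $KG$ gives the first claim of (iv). For the second claim, trim all programs so that the functions they enumerate have norm at most 4, without changing those of norm at most 3. For a program enumerating $f$ on $\{0,1\}^n$, put
$$L_f(z)=-\log(\|f(z\,\cdot)\|/4)$$
for $l(z)\le n$, and $L_f(z)=\infty$ for longer $z$. This function is non-negative and upper semicomputable, and it satisfies (1) by (ii). By mixability, the same is true of the finite function
$$-\log\Bigl(2^{-KG-1}+\sum2^{-2k-2}\,2^{-L_f}\Bigr),$$
where the sum is over all programs and $k$ is the length of the program. Resetting its value at $\Lambda$ to 0 makes it a measure of predictive complexity. This proves (iv).

For (v), the first claim follows from (1) and $KG(0^v1)\ge0$. For the second, let $L_v$ be the measure just constructed, using programs with input $v$. Define $L(0^v)=0$ and $L(0^v1z)=a+L_v(z)$. The prediction 0 satisfies (1) at each node $0^v$, so $KG\le L+O(1)$. □

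*Proposition 2.* Let $\sigma$ be a Bernoulli variable with parameter $p$, and let $\gamma$ be any prediction. By mixability and the choice of $\gamma_p$, the function
$$t\mapsto-\mathbf E\log\bigl((1-t)2^{-\lambda(\sigma,\gamma_p)}+t2^{-\lambda(\sigma,\gamma)}\bigr)$$
attains its minimum on $[0,1]$ at $t=0$. Differentiating there gives $\mathbf E\,2^{\lambda(\sigma,\gamma_p)-\lambda(\sigma,\gamma)}\le1$. By induction on the length, $\sum_xP_p(x)2^{L_p(x)-Loss_S(x)}\le1$ for every $S$. This proves (2).

On $T_m$ we have $L_p=mH_\lambda(p)$, and $P_p(T_m)\ge1/(m+1)$. Hence
$$2^{mH_\lambda(p)}/(m+1)\le\|T_m\|\le2^{mH_\lambda(p)}.$$
Finally, $\log\#T_m=mH(p)+O(\log m)$. □

### 5.2 Proof of Theorem 3

We build a decreasing table $\kappa$ on all strings, starting from $K^0$, by a finite injury argument as in [9]. List all algorithms as $F_1,F_2,\dots$, each appearing infinitely often. Requirement $j$ deals with $F_j$. It may *own* finitely many strings, and different requirements own disjoint sets.

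*Initialization.* When requirement $j$ is initialized, it releases its strings and takes a serial number $e$ that has not been used before. Let $Z$ be the set owned by the requirements $i<j$. Put
$$T=1+\sum_{u\in Z}K^0(u),\qquad n=2^eT,\qquad\omega=1/n .$$
The requirement waits until $F_j$ has produced $Q(x)$ for all $x$ of length $n$, together with all its values on tables between 0 and $K^0$. If this happens, it takes ownership of $Q=\bigcup_xQ(x)\setminus Z$ and reinitializes the started requirements $i>j$. It then plays a series of games on $Q$.

*The games.* Each game starts from the current $\kappa$, with fresh tables $\alpha,\beta$ and fresh budgets. The current entries on $Z$ are treated as constants. We use $R=9$, with $F_x$ and $\psi$ as in (5), and the largest integer $\Delta\le n$ for which Alice wins. By Propositions 5 and 6 with $d=1$, we have $\Delta\ge\lfloor(E-3)/2\rfloor$. We start the serial numbers high enough that such a $\Delta\ge0$ always exists.

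*Stages.* At stage $s$ we replace $\kappa$ by $\min\{\kappa,K^s\}$ on the first $s$ strings. Together with the update of $\beta$, this is the actual Bob's move in each current game, unless nothing in that game changes.

We then start requirement $s$ and visit the requirements $j\le s$ in increasing order. A waiting requirement continues its computation. A playing requirement starts a new game if an entry on $Z$ has changed or Bob has exceeded his budget. In the current game, Alice follows her winning strategy until the position is bad. Thus it is Bob's turn in every game when the next stage begins.

*The mass is bounded.* Bob pays at most 1 in the whole construction, and each of his payments belongs to at most one game. In a game that ends by his overspending, Alice pays at most nine times as much as he does. Such games cost her at most 9 altogether.

Entries on $Z$ change at most $T-1$ times, so a series contains at most $T$ other games. These cost her at most $9\omega T=9\cdot2^{-e}$. Summing over $e$ gives at most another 9. The final mass is therefore at most $1+1+18=20$.

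Whenever $\kappa(u)$ takes a value $k$, including its initial value, request a description of $u$ of length $k+6$. These requests have total weight at most $40/64$. The Kraft–Chaitin theorem gives a prefix machine $U$ with $K_U=\kappa+6$, where $\kappa$ is the limit table. Since $\kappa\le K$, the machine is optimal.

*The requirements succeed.* By induction, each requirement is initialized finitely often. Suppose that $F_j$ is a formula. After its last initialization it plays at most $T+1/\omega\le2n$ games. The last game stops at a bad position, with the limit values of $\kappa$ on $Q\cup Z$ and with $\beta\le KG+1$.

This game is identified by $e\le\log n$ and its number in the series. Hence its table $\alpha$ is enumerated by a program of length $O(\log n)$. As in Proposition 7, some $x$ of length $n$ satisfies
$$|F_j(x;\kappa)-KG(x)|\ge\Delta-O(\log n).$$

Given a formula $F$, apply this to the infinitely many $j$ for which $F_j(x;\kappa)=F(x;\kappa+6)$. Their final serial numbers are distinct, so their lengths $n$ are unbounded. Proposition 5 with $d=1$ and small $\epsilon$ gives the stated bounds. □

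### 5.3 Proof of Theorem 4

For $m\ge2$ put $\rho=1/(2m)$, $M=2m(m+2)$ and $\ell=(2M)^m$. We define procedures $P_0,\dots,P_m$. Each takes a sequence and returns an extension of it. All requests have weight $2^{-a}$, and their sequences are padded with zeros to length $\ell$.

- $P_0(z)$ pushes $z1$ and returns $z0$.
- $P_{j+1}(z)$ repeats the following round at most $M$ times. It calls $P_j(z0)$ and obtains $z'$. With probability $\rho$ it pops everything left by this call, calls $P_j(z1)$ and returns the result. Otherwise it replaces $z$ by $z'$. If all $M$ rounds pass without a pop, it returns $z$.

By induction, $P_j$ extends its argument by at most $(2M)^j$ bits.

Run $P_m(\Lambda)$. At every moment the stack consists of distinct sequences $u10\ldots0$, where the sequences $u0$ are prefixes of one path. Consider the strategy that predicts the bits of this path, and predicts 0 after leaving it. It loses exactly $a$ on each sequence on the stack. So the stack has norm at most 1, and we have a scheme. A request is exposed to at most one coin at each of the $m$ levels, so the survival is at least $(1-\rho)^m\ge1/2$.

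Declare every call of $P_0$ *complete*. A call of $P_{j+1}$ is complete if it performs its pop and both the popped call and the following call are complete. By condition 1) and induction, the requests of a complete call of $P_j$ have norm at least $2^{bj-a}$.

Let $p_j$ be the probability that a call of $P_j$ is incomplete. Then $p_0=0$ and $p_{j+1}\le(1-\rho)^M+2p_j$. Hence $p_m\le2^me^{-m-2}<1/4$. So the gain is always at least $-a$, and is at least $bm-a$ with probability at least $3/4$.

Let $n$ be large and put $d=\lceil\log n\rceil$. Choose the largest $m$ with $d\ell\le n$, so that $m=\Theta(\log n/\log\log n)$. Apply Proposition 3 with $D=d$ and pad to length $n$. The resulting scheme has survival $2^{-d}$, and all its weights equal $2^{-ad}$. With probability at least $1/2$, the *set* of pushed sequences has norm at least $2^{bmd/2}$.

Put $k=\lceil ad\rceil$ and $V=\lfloor bmd/2\rfloor-2$, so that $k,V<n$. Let $Q=\bigcup_{l(x)=n}Q(x)$ and define
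$$\psi(i)=\begin{cases}V,&i\le k,\\ n,&i>k,\end{cases}\qquad
F_x(\kappa)=\begin{cases}V,&F(x;\kappa)=0,\\ n,&F(x;\kappa)=1.\end{cases}$$
Then $\|W_\psi\|\ge4$ with probability at least $1/2$, so Propositions 6 and 7 apply. Alternative (a) means that $F(x;\kappa)=0$ and $KG(x)>V-1$. Alternative (b) means that $F(x;\kappa)=1$ and $KG(x)\le k+O(\log n)$. □

### 5.4 Proof of Proposition 8

We may assume that $n$ is large. Put $k=K(x)+\lceil3\log n\rceil\le2n$ and $w=w(G,x)$. Let $w'$ be the prefix of $w$ of length $N+k$, and write $L=L_{1/2}$. Each bit of $w'$ is uniformly distributed, so
$$\mathbf E\,L(w')=(N+k)H_\lambda(1/2). \tag{6}$$
Approximations to the two one-letter losses, given by $O(\log n)$ bits, determine $L$ within 1 on all the sequences considered below.

Call $G$ *separating* if no $x'\ne x$ of length $n$ with $K(x')\le K(x)$ has the same first $k$ hash bits as $x$. There are at most $2^{K(x)}$ candidates, and each collides with probability $2^{-k}$. So $G$ is separating with probability at least $1-n^{-3}$. The complexities of $w$, of $w'$ and of the pair $(G,x)$ are all $O(n^2)$. Non-separating matrices therefore contribute $o(1)$ to their expectations.

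Given $n$ and $K(x)$, define a partial decoder on sequences $u$ of length $N+k$. It reads a matrix from $u$ and enumerates the sequences $x'$ of length $n$ with $K(x')\le K(x)$. When it finds one whose hash agrees with $u$, it extends $u$ by the remaining hash bits. For separating $G$ it recovers $x$ and $w$ from $w'$.

*Upper bound.* Give the decoded extension of each $u$ a computable weight between $2^{-L(u)-2}$ and $2^{-L(u)}$. Each $u$ has at most one such extension, so the resulting function has norm at most 1 by Proposition 1(ii). Proposition 1(iv) gives $KG(w)\le L(w')+O(\log n)$ for separating $G$. Hence $\mathbf E\,KG(w)\le\mathbf E\,L(w')+O(\log n)$.

*Lower bound.* By (2) with $g=2^{-KG}$, the function $u\mapsto2^{-N-k+L(u)-KG(u)}$ has sum at most 1 on length $N+k$. The coding theorem gives
$$KG(w)\ge KG(w')\ge L(w')+K(w')-N-k-O(\log n).$$
For separating $G$ we have $K(w')\ge K(G,x)-O(\log n)$. Symmetry of information and the Kraft inequality give $\mathbf E\,K(G,x)\ge N+K(x)-O(1)$. Thus $\mathbf E\,K(w')\ge N+k-O(\log n)$, and so $\mathbf E\,KG(w)\ge\mathbf E\,L(w')-O(\log n)$.

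Together with (6), the two bounds prove the first formula. For the second, condition every Kolmogorov complexity on $v$, replace $KG(\cdot)$ by $KG(0^v1\,\cdot)$, and use Proposition 1(v) in place of (iv). No constant depends on $v$. □
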